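# The Value of One Bit in Non-Preemptive LLM Burst Scheduling: From a Tight Bound to a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong et al. proposed 1-bit Smallest Volume First (1-bit SVF), which orders LLM requests using one short/long bit each. For the total latency of a burst they proved an $O(T)$ approximation ratio, where $T$ is the maximum model length. We determine how far this can be improved under non-preemptive execution with error-free bits. The worst-case ratio of 1-bit SVF is $\Theta(\sqrt T)$, and no policy that asks one yes/no question per request does asymptotically better.

We then let the scheduler share $(1+\varepsilon)n$ questions among $n$ requests, and find a phase transition at one question per request. For large bursts, memory at least $2T$, and the look-ahead admission test of Kong et al., the optimal randomized ratio is $\Theta(\varepsilon^2T+T^{1/3})$ for $-1\le\varepsilon\le0$ and $\Theta(\min\{T^{1/3},1/\varepsilon\})$ for $0<\varepsilon\le1$. With $n$ questions, deterministic policies remain at $\Theta(\sqrt T)$. Removing the look-ahead test costs at most a factor $O(\sqrt{\log T})$.

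## 1 Introduction

The latency of an LLM server depends on the order in which requests enter its limited Key-Value (KV) cache. A good order depends on output lengths, which are unknown on arrival and costly to predict. It therefore matters how much length information a scheduler needs.

Kong et al. [1] studied this question in the model of Jaillet et al. [2]. With exact lengths, their Smallest Volume First (SVF) rule is within a factor approaching 3 of the optimal latency on bursts of small requests. Bao [3] has since reduced this to 2 for large bursts with bounded outputs. With one bit per request, the guarantee in [1] is $O(T)$. We know of no later improvement of that bound, and of no lower bound for it. *Related work is discussed in Appendix A.*

The distance between a constant and $T$ raises two questions. What is the bit worth? And could the same number of bits be spent better? We answer both by treating each bit as the correct answer to a yes/no question about one request's length. Our contributions are threefold:

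- **A Tight Bound for 1-bit SVF.** We improve $O(T)$ to $35\sqrt T$ for $T\ge16$ and every memory size and burst size. On large bursts, every policy that asks at most one question per request has ratio $\Omega(\sqrt T)$, even if it is adaptive and randomized.

- **A Phase Transition at One Bit.** Table 1 gives the optimal ratio under a shared budget. With $0.99n$ questions the ratio is $\Theta(T)$, as it is with none. With $1.01n$ questions it is constant. With exactly $n$ it is $\Theta(T^{1/3})$, and reaching this requires both randomization and leaving some requests unexamined.

- **Scheduling without Look-Ahead.** The admission test analyzed in [1] reads true lengths. The transition persists for schedulers that see only their answers and completions. For large bursts and $T^{-1/4}\le\varepsilon\le1$, their optimal ratio is $\Theta(\varepsilon^{-1}\sqrt{\log(2/\varepsilon)})$.

**Table 1.** Optimal ratios with look-ahead admission, memory $M\ge2T$, and $n\ge200MT$ requests. The tilde hides a factor $\sqrt{\log(2/\varepsilon)}$, which we leave open.

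| Questions | Deterministic | Randomized |
|---|---|---|
| $(1-\delta)n$, $0<\delta\le1$ | $\Theta(\delta T+\sqrt T)$ | $\Theta(\delta^2T+T^{1/3})$ |
| $n$ | $\Theta(\sqrt T)$ | $\Theta(T^{1/3})$ |
| $(1+\varepsilon)n$, $0<\varepsilon\le1$ | $\tilde\Theta(\min\{\sqrt T,1/\varepsilon\})$ | $\Theta(\min\{T^{1/3},1/\varepsilon\})$ |

## 2 Method

### 2.1 Preliminaries

**LLM inference.** Request $i$ has integer prompt and output lengths $s_i,o_i\ge1$, with peak $p_i=s_i+o_i\le T$. If it starts at time $t$, it holds $s_i+k$ units of memory in step $t+k$ for $k=1,\dots,o_i$, and completes at time $t+o_i$. Its *volume* and *size* are
$$v_i=s_io_i+\frac{o_i^2+o_i}{2},\qquad w_i=\sqrt{v_i}\in[1,T].$$
Prompts are known, so "is $w_i>y$?" is a threshold question about $o_i$. We assume $T\ge16$ and write $J=\lceil\log_2T\rceil$.

**Admission.** The *look-ahead engine* of [1] receives a list of requests. At each time, it repeatedly starts the head of the list as long as the head and all running requests can finish within memory $M$. A blocked head is never bypassed.

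### 2.2 Algorithms

**1-bit SVF [1].** A request is *short* if $o_i\le\sqrt T$ and *long* otherwise. Requests are sorted by the proxy volume $\hat v_i$, obtained by replacing $o_i$ with $T^{1/4}$ or $T^{3/4}$, respectively.

The remaining algorithms have a budget of $Q=(1+\varepsilon)n$ questions. They find upper bounds $b_i\ge w_i$ and, unless stated otherwise, list requests by non-decreasing $b_i$. They use two routines.

- *Climbing from $y$.* Ask whether $w_i$ exceeds $y,2y,4y,\dots$ until the first "no", and let $b_i$ be the last threshold. Then $b_i=y$ or $b_i<2w_i$.

- *Phased climbing with parameters $R$ and $d_1\le d_2\le\cdots$.* Start with the guess $\Gamma=n$ and process requests in a given order. The $t$-th request of the current phase climbs from $R\Gamma/d_t$. If, during this climb, the number of "yes" answers in the phase exceeds $2d_t/R$, abandon the climb, double $\Gamma$, and begin a new phase with the same request.

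**Threshold SVF** (deterministic, $\varepsilon\le0$). Ask $Q$ requests whether $w_i>\sqrt T$. Set $b_i=\sqrt T$ after a "no", and $b_i=T$ for all other requests.

**Flat SVF** (randomized, $\varepsilon\le0$). Run phased climbing with $R=T^{1/3}$ and $d_t=n$, in uniformly random order, until the budget is spent. Let $U$ be the set of requests without a completed climb. Sort the others by $b_i$ and insert $U$ as a block just before the last $|U|$ of them, or at the front if there are fewer.

**Tapered SVF** (deterministic, $\varepsilon>0$). Run phased climbing with $R=12/\varepsilon$ and $d_t=t$. With the final guess $\Gamma$, put $Y=R^2\Gamma/n$. Then revisit each request whose completed climb had no "yes". While $b_i>Y$, ask whether $w_i>b_i/2$, stopping on "yes" and halving $b_i$ on "no".

**Sampled SVF** (randomized, $\varepsilon>0$). Sample $\lceil24J^2/\varepsilon\rceil$ requests with replacement and climb each from 1. Let $y\ge1$ be the least power of two such that climbing the sample from $y$ would give at most $\varepsilon/4$ "yes" answers on average. Climb all requests from $y$. If the budget runs out, set every $b_i=T$.

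## 3 Theoretical Guarantees

### 3.1 Problem Formulation

All $n$ requests arrive at time 0 and run without preemption. TEL denotes the sum of completion times, and OPT its minimum when all lengths are known.

A *query policy* knows $n,M,T$ and the prompt lengths. In each move it either asks an arbitrary yes/no question about the length of one unlisted request, or appends a request to its list and then learns that request's length. It never asks more than $Q=(1+\varepsilon)n$ questions, where $-1\le\varepsilon\le1$. Its *ratio* is the maximum of $\mathbb E[\mathrm{TEL}]/\mathrm{OPT}$ over instances fixed in advance.

Our lower bounds hold for every feasible schedule that *follows the list*, meaning that start times are non-decreasing along it. Our upper bounds use the look-ahead engine, except in Section 3.5. All hidden constants are absolute.

### 3.2 An Overestimate Certificate

Write $i\prec j$ if $i$ precedes $j$ in the list, and let $r_i$ be the number of successors of $i$. Define
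$$D=\sum_i r_iv_i,\qquad \Lambda^2=\sum_{i,j}\min\{v_i,v_j\},$$
where the second sum is over all $n^2$ ordered pairs. Parts (a) and (b) below adapt the volume arguments of [1].

**Proposition 3.1 (Reduction to Lists).**

*(a) $\mathrm{OPT}\ge\max\{\Lambda^2/(2M),\sum_io_i\}$.*

*(b) If $M\ge2T$, the look-ahead engine has $\mathrm{TEL}\le4D/M+\sum_io_i\le(1+8D/\Lambda^2)\,\mathrm{OPT}$.*

*(c) If $M\ge2T$ and $n\ge MT$, then $\mathrm{OPT}\le3\Lambda^2/M$, and a policy of ratio $\rho$ satisfies $\mathbb E[D]\le4\rho\Lambda^2$ on every instance.*

For a non-negative vector $c$, let $N_c(z)=|\{i:c_i>z\}|$. For a function $g$, let $\|g\|^2=\int_0^\infty g(z)^2\,2z\,dz$. Counting pairs gives
$$\sum_{i,j}\min\{c_i,c'_j\}^2=\int_0^\infty N_c(z)N_{c'}(z)\,2z\,dz, \tag{1}$$
and in particular $\Lambda=\|N_w\|$.

**Proposition 3.2 (Overestimate Certificate).** *If $b_i\ge w_i$ for all $i$ and the list is sorted by non-decreasing $b_i$, then $D\le\Lambda\|N_b\|$.*

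*Proof.* If $i\prec j$, then $w_i\le b_i\le b_j$. Hence $D\le\sum_{i,j}\min\{w_i,b_j\}^2$. Apply (1) and Cauchy–Schwarz. ∎

Overestimating volumes by a factor of at most $K$ therefore costs only $\sqrt K$.

### 3.3 Worst-Case Bounds with One Question per Request

**Theorem 3.3 (Tight Bound of 1-bit SVF).**

*(a) For every $n$ and every $M\ge\max_ip_i$, 1-bit SVF has ratio at most $35\sqrt T$.*

*(b) If $M\ge2T$ and $n\ge MT$, every randomized policy that asks at most one question per request has ratio $\Omega(\sqrt T)$.*

*Proof Sketch.* The rescaled proxy overestimates each volume by at most a factor $T$, so Proposition 3.2 gives $D\le\sqrt T\Lambda^2$. For (b), one question cannot separate the three lengths $1$, $\lfloor\sqrt{T-1}\rfloor$ and $T-1$, and confusing any two costs $\Omega(\sqrt T)$. The complete proofs are in Appendices B.2 and C.3.

### 3.4 Worst-Case Bounds under a Shared Budget

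**Theorem 3.4 (Lower Bounds).** *Let $M\ge2T$ and $n\ge MT$.*

*(a) Every randomized policy has ratio $\Omega(\varepsilon^2T+T^{1/3})$ if $\varepsilon\le0$, and $\Omega(\min\{T^{1/3},1/\varepsilon\})$ if $\varepsilon>0$.*

*(b) Every deterministic policy has ratio $\Omega(|\varepsilon|T+\sqrt T)$ if $\varepsilon\le0$, and $\Omega(\min\{\sqrt T,1/\varepsilon\})$ if $\varepsilon>0$.*

*Proof Sketch.* Use lengths $1,x,T-1$ with frequencies about $1,1/x,1/T$. Confusing 1 with $x$ costs a factor $x$. Avoiding this requires about $n/x$ second questions. If the surplus $\varepsilon n$ cannot pay for them, about $n/x$ requests remain possibly of length $T-1$. That costs $T/x^2$ on a random instance. An adaptive adversary puts all the longest requests among them, which costs $T/x$. The complete proof is in Appendix C.

**Theorem 3.5 (Upper Bounds).** *Let $M\ge2T$.*

*(a) For $\varepsilon\le0$ and every $n$, Threshold SVF has ratio $O(|\varepsilon|T+\sqrt T)$ and Flat SVF has ratio $O(\varepsilon^2T+T^{1/3})$.*

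*(b) For $\varepsilon>0$ and $n\ge4J/\varepsilon$, Tapered SVF has ratio $O(\varepsilon^{-1}\sqrt{\log(2/\varepsilon)})$.*

*(c) For $\varepsilon>0$ and $n\ge100J^3/\varepsilon^2$, Sampled SVF has ratio $O(1/\varepsilon)$.*

*Proof Sketch.* Climbing from $R\Lambda/n$ gives ratio $O(R)$ and uses $O(n/R)$ questions beyond one per request. The algorithms find the unknown $\Lambda$ by doubling or sampling. Flat SVF pays for the extra questions by skipping a random fraction of about $1/R$ of the requests, at cost $T/R^2$. The two costs balance at $R=T^{1/3}$. The complete proof is in Appendix D.

**Remark.** Table 1 follows. We use (b) only for $\varepsilon\ge T^{-1/2}$ and (c) only for $\varepsilon\ge T^{-1/3}$, where $n\ge200MT$ implies their hypotheses. For smaller positive $\varepsilon$ we use (a) with $n$ questions. The case $\varepsilon=-1$ shows that, when $M\ge2T$, a ratio of $O(T)$ needs no bits at all.

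### 3.5 Scheduling without Look-Ahead

A *blind scheduler* learns about lengths only from its answers and from completions. It may ask about a request only before starting it, and it must respect the memory limit on every instance. Its start order defines a query policy, because the lengths of started requests determine all completions. Our lower bounds therefore apply to it.

**Theorem 3.6 (Blind Schedulers).** *Let $M\ge2T$.*

*(a) Blind schedulers achieve each bound of Theorem 3.5, under the same hypotheses, up to a factor $O(\sqrt{\log T})$.*

*(b) If $n\ge MT$ and $T^{-1/4}\le\varepsilon\le1$, the optimal ratio of blind schedulers, deterministic or randomized, is $\Theta(\varepsilon^{-1}\sqrt{\log(2/\varepsilon)})$.*

*Proof Sketch.* Reserve memory for the longest output consistent with $b_i$. The reserved volume is at most $2w_ib_i$, and Cauchy–Schwarz loses the square root of the number of relevant scales. A distribution spread over those scales forces this loss. The complete proof is in Appendix E.

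## 4 Conclusion

One bit per request is the critical amount of length information for non-preemptive bursts. 1-bit SVF is optimal up to a constant among policies that spend exactly one bit on each request, but a shared budget can be spent much better. Our results are worst-case statements for correct answers and simultaneous arrivals. Noisy answers, arrivals over time, and the deterministic gap in Table 1 remain open.

## References

[1] L. Kong, Q. Qi, Y. Ye, Z. Zhou. Geometry-aware online scheduling for LLM serving: From theoretical bound to system practice. arXiv:2606.22327, 2026.

[2] P. Jaillet, J. Jiang, K. Mellou, M. Molinaro, C. Podimata, Z. Zhou. Online scheduling for LLM inference with KV cache constraints. arXiv:2502.07115, 2025.

[3] J. Bao. Time asymmetry, clairvoyance, and the fundamental limits of optimal LLM scheduling. arXiv:2612.35423, 2026.

[4] Y. Feng, Z. Yang, Y. Zhang. Competitive non-clairvoyant KV-cache scheduling for LLM inference. arXiv:2601.22996, 2026.

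[5] Y. Feng, S. Liu, Z. Yang, Y. Zhang. General non-clairvoyant KV-cache scheduling via regime-aware routing. arXiv:2607.09248, 2026.

[6] M. Mitzenmacher. Queues with small advice. ACDA, 2021.

[7] R. Shahout, M. Mitzenmacher. SkipPredict: When to invest in predictions for scheduling. arXiv:2402.03564, 2024.

[8] Z. Benomar, V. Perchet. Non-clairvoyant scheduling with partial predictions. ICML, 2024.

[9] C. Dürr, T. Erlebach, N. Megow, J. Meißner. An adversarial model for scheduling with testing. arXiv:1709.02592, 2017.

[10] F. Dufossé, C. Dürr, N. Nadal, D. Trystram, Ó. C. Vásquez. Scheduling with a processing time oracle. arXiv:2005.03394, 2020.

[11] R. Motwani, S. Phillips, E. Torng. Nonclairvoyant scheduling. Theoretical Computer Science 130, 1994.

## Appendix A: Related Works

**Memory-constrained LLM scheduling.** The volume lower bound and the charging of blocked steps that we use come from [1]. A related area-order greedy rule with reserved memory is analyzed in [5]. Bao [3] gives asymptotically optimal schedules for known, bounded lengths, and lower bounds for schedulers without access to realized lengths. Feng et al. [4, 5] obtain constant ratios with no length information by killing and restarting requests. Our lower bounds concern the non-preemptive model of [1] and do not apply when restarts are allowed.

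**Scheduling with limited information.** Mitzenmacher [6] analyzed one-bit size advice in stochastic queues. SkipPredict [7] follows a one-bit prediction with a finer one only for long jobs, and our algorithms use this idea. That work derives M/G/1 response times rather than worst-case bounds under a budget. Benomar and Perchet [8] study preemptive scheduling with predictions for a subset of the jobs. In scheduling with testing [9, 10], a test takes machine time and reveals a whole processing time. Pairwise accounting of delays is classical [11], as are doubling search and the averaging argument behind our randomized lower bounds (Yao's principle).

## Appendix B: Proofs for the Reduction and 1-bit SVF

By (1), $\|N_{\lambda c}\|=\lambda\|N_c\|$ and
$$N_c(z)\le\|N_c\|/z. \tag{2}$$
If $b_i\le\max\{c_i,c'_i\}$ for all $i$, then $N_b\le N_c+N_{c'}$, so
$$\|N_b\|\le\|N_c\|+\|N_{c'}\|. \tag{3}$$
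Since $1\le w_i\le T$, we have $n\le\Lambda\le nT$. Cauchy–Schwarz gives
$$\sum_iv_i=\int_0^TN_w(z)\,2z\,dz\le T\Lambda,\qquad\text{so every list has } D\le T\Lambda^2. \tag{4}$$

### B.1 Proof of Proposition 3.1

(a) By its $j$-th completion, any schedule has processed at least the $j$ smallest volumes, at rate at most $M$. These prefix sums add up to at least $\Lambda^2/2$. Also, request $i$ has latency at least $o_i$.

(b) While $j$ waits, the head is blocked. The running requests all precede $j$, and their peaks sum to more than $M-T\ge M/2$. Request $i$ runs for $o_i$ steps, and $p_io_i\le2v_i$. So $j$ waits at most $(4/M)\sum_{i\prec j}v_i$. Sum over $j$ and apply (a).

(c) Sorting by volume gives $D\le\Lambda^2/2$, and $nT\le n^2/M\le\Lambda^2/M$. Hence (b) yields $\mathrm{OPT}\le3\Lambda^2/M$. If a schedule follows the list and starts $j$ at time $t_j$, all predecessors of $j$ finish by $t_j+T$. Thus $\sum_{i\prec j}v_i\le M(t_j+T)$, and summing gives $D\le M\cdot\mathrm{TEL}+\Lambda^2$. Therefore $\mathbb E[D]\le(3\rho+1)\Lambda^2\le4\rho\Lambda^2$. ∎

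### B.2 Proof of Theorem 3.3(a)

The proxy length is within a factor $T^{1/4}$ of $o_i$, so $\hat v_i$ is within a factor $\sqrt T$ of $v_i$. Put $b_i=T^{1/4}\sqrt{\hat v_i}$. Then $w_i\le b_i\le\sqrt T\,w_i$, and Proposition 3.2 gives $D\le\sqrt T\Lambda^2$.

Since $M$ may be below $2T$, we bound waiting times directly. A short proxy volume is below $T^{5/4}+\sqrt T$, and a long one exceeds $(T^{3/2}+T^{3/4})/2$. For $T\ge16$, all short requests therefore precede all long ones. Each class is sorted by prompt length.

Fix $j$ and consider a time at which it waits, with blocked head $h$, possibly $h=j$. Some request is running.

*Case 1: the running peaks sum to more than $M/4$.* As in B.1, there are at most $(8/M)\sum_{i\prec j}v_i$ such times.

Otherwise every running request has peak at most $M/4$, and $p_h>3M/4$. Two cases remain.

*Case 2: $o_h>M/4$.* Every running request started no later than the time $h$ became the head, and has length at most $M/4$. So $h$ accounts for at most $M/4$ such times. This is at most $8v_h/M$, and at most $o_j$ if $h=j$.

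*Case 3: $s_h>M/4$.* Let $g$ be the first request in the class of $h$ with $s_g>M/4$. All requests from $g$ to $h$ have prompts above $M/4$, so none is running. Hence some predecessor of $g$ is still running, and it started no later than the time $g$ became the head. The short class thus accounts for at most $\sqrt T$ such times and the long class for at most $T$. The long class matters only if $j$ is long, so the total is at most $2\sqrt T\,o_j$.

Summing over $j$ and using Proposition 3.1(a),
$$\mathrm{TEL}\le\frac{16D}{M}+(2+2\sqrt T)\sum_jo_j\le35\sqrt T\cdot\mathrm{OPT}.\qquad∎$$

## Appendix C: Proofs of the Lower Bounds

Take all prompts equal to 1 and put $L=T-1$. A request of length $o$ then has volume between $o^2/2$ and $2o^2$. Every ratio is at least 1, so we may ignore cases in which the claimed bound is at most an absolute constant.

Let $P_i\subseteq\{1,\dots,L\}$ be the set of lengths consistent with the answers about $i$ when it is appended. Given a set $Z\subseteq\{2,\dots,L-1\}$, call request $i$

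- *open* if $L\in P_i$ and $P_i$ meets $Z\cup\{1\}$;
- *blurred* if $L\notin P_i$ and $P_i\supseteq Z\cup\{1\}$.

A question splits $\{1,\dots,L\}$ into two sides. Its *top side* is the one containing $L$.

### C.1 A Counting Lemma

Suppose the lengths are i.i.d. and the policy is deterministic. Each history is an intersection of events about single requests. So when $i$ is appended, $o_i$ follows the prior conditioned on $P_i$, and $r_i$ is already determined.

Any set $S$ of requests satisfies $\sum_{i\in S}r_i\ge\binom{|S|}2$. Suppose membership in $S$ is determined when a request is appended, $\mathbb E|S|\ge\mu\ge2$, and every member has posterior mean volume at least $\nu$. Jensen's inequality then gives
$$\mathbb E[D]\ge\nu\mu^2/4. \tag{5}$$

**Lemma C.1.** *Let $x\ge4$, $\Pr[o=1]\ge1/2$, and $\Pr[o=z]\ge1/x$ for every $z\in Z$. Put $k=n/(8x)$ and suppose $Q\le n+k$. Let $u$ and $a$ be the expected numbers of open and blurred requests. Then $u\ge n-Q$, and either $u\ge k$ or $a\ge n/4$.*

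*Proof.* A request has type 0 if it is never asked, type 1 if the top side of its first question meets $Z\cup\{1\}$, and type 2 otherwise. Let $n_0,n_1,n_2$ be the expected numbers of each type. Let $\tau_1,\tau_2$ be the expected numbers of types 1 and 2 that are asked at least twice. The budget gives $\tau_1+\tau_2\le k+n_0$.

Type 0 requests are open, so $u\ge n_0\ge n-Q$. A type 1 request receives the top answer with probability at least $1/x$, and is then open unless asked again. Thus
$$u\ge n_0+n_1/x-\tau_1\ge n_1/x-k.$$
A type 2 request receives the other answer with probability at least $1/2$, and is then blurred unless asked again. Thus $a\ge n_2/2-\tau_2$.

If $u<k$, then $n_0<k$, $n_1<n/4$ and $\tau_2<2k$. Since $k\le n/32$, we get $a>3n/8-5k/2>n/4$. ∎

### C.2 Proof of Theorem 3.4(a)

For an integer $x$ with $4\le x\le\sqrt L$, take $Z=\{x\}$ and the prior
$$\Pr[o=x]=1/x,\qquad\Pr[o=L]=1/L,\qquad o=1\text{ otherwise}.$$
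Two independent draws satisfy $\mathbb E\min\{v,v'\}\le2+2x^2(2/x)^2+2=12$, and $\mathbb E[v]\le4T\le n$. Hence $\mathbb E[\Lambda^2]\le13n^2$. By Proposition 3.1(c) and averaging over the policy's coins, it suffices to bound $\mathbb E[D]/n^2$ from below for deterministic policies.

An open request has posterior mean volume at least $(1/L)(L^2/2)=L/2$. A blurred one has at least $x/2$.

Choose $x=\lfloor\min\{L^{1/3},1/(8\varepsilon)\}\rfloor$, omitting the second term when $\varepsilon\le0$. We may assume $x\ge4$. Lemma C.1 and (5) give
$$\mathbb E[D]\ge\min\Big\{\frac L8\Big(\frac n{8x}\Big)^2,\ \frac x8\Big(\frac n4\Big)^2\Big\}=\Omega(xn^2).$$
If $\varepsilon<0$, we also have $u\ge|\varepsilon|n$. This gives $\mathbb E[D]\ge\varepsilon^2n^2L/8$ when $|\varepsilon|n\ge2$, and otherwise $\varepsilon^2T<1$. ∎

### C.3 Proof of Theorem 3.3(b)

Use the same prior with $x=\lfloor\sqrt L\rfloor$. Classify each request by its only question. One of the following three kinds has expected count at least $n/3$.

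1. *It is never asked, or the top side contains 1.* In expectation at least $n/6$ requests are appended with $L$ possible. Each has posterior mean volume at least $L/2$.
2. *The top side contains neither 1 nor $x$.* In expectation at least $n/6$ requests are blurred.
3. *The top side contains $x$ but not 1.* In expectation at least $n/(3x)$ requests receive the top answer. Each then has length $L$ with probability at least $x/(2L)$, and so has posterior mean volume at least $xL/4$.

By (5), $\mathbb E[D]=\Omega(n^2\min\{L,x,L/x\})=\Omega(n^2\sqrt T)$. ∎

### C.4 Proof of Theorem 3.4(b)

Let $x=\lfloor\min\{\sqrt L,1/(8\varepsilon)\}\rfloor$, with the same convention, and assume $x\ge16$. Put $Z=\{x\}$, $k=n/(8x)$, $q_x=\lceil n/x\rceil$ and $q_L=\lceil n/L\rceil$. In this proof, only requests asked at most once count as open or blurred.

The adversary answers the first question about a request as follows.

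- If the top side contains 1, it answers with the top side.
- If the top side contains $x$ but not 1, it answers with the top side and *marks* the request, provided fewer than $q_x$ requests are marked. Otherwise it answers with the other side.
- If the top side contains neither, it answers with the other side.

A request's length is fixed when it is asked a second time or appended, and later answers are truthful. The first $q_L$ open requests appended get length $L$. The first $q_x$ blurred requests appended get length $x$. Every other request gets length $x$ if marked and 1 otherwise. These lengths agree with all answers.

At most $2q_x$ requests have length $x$ and at most $q_L$ have length $L$. Hence
$$\Lambda^2\le2n^2+2x^2(2q_x+q_L)^2+2L^2q_L^2\le82n^2.$$

Let $u$ and $a$ count the open and blurred requests. Unasked requests are open, so at most $k+u$ requests are asked twice or more. If $q_x$ requests are marked, each is open or asked again, so $n/x\le2u+k$. Otherwise every request is open, blurred or asked again, so $n\le2u+a+k$. In both cases $u\ge n/(4x)$ or $a\ge n/2$.

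If $a\ge n/2$, each of the first $q_x$ blurred requests has at least $n/4$ successors, so $D\ge n^2x/8$.

Whenever $u\ge4n/L\ge2q_L$, each of the first $q_L$ open requests has at least $u/2$ successors, so
$$D\ge nLu/4.$$
For $u\ge n/(4x)$ this applies, since $L\ge x^2\ge16x$, and it gives $D\ge n^2x/16$. If $\varepsilon\le-4/L$, then $u\ge|\varepsilon|n$, and it also gives $D\ge|\varepsilon|Ln^2/4$. Proposition 3.1(c) completes the proof. ∎

## Appendix D: Proof of Theorem 3.5

By Proposition 3.1(b), it suffices to bound $\mathbb E[D]/\Lambda^2$.

**Lemma D.1.** *Climbs on distinct requests, complete or not, that all start at thresholds at least $y$ receive at most $2\Lambda/y$ "yes" answers in total.*

*Proof.* An $(\ell+1)$-th "yes" implies $w_i>2^\ell y$. By (2), $\sum_{\ell\ge0}N_w(2^\ell y)\le2\Lambda/y$. ∎

**Lemma D.2.** *In phased climbing, $\Gamma\le2\Lambda$ always holds, and there are at most $\lceil\log_2(\Lambda/n)\rceil\le J$ doublings. A phase that ends at its $t$-th request has at most $2d_t/R+1$ "yes" answers.*

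*Proof.* Up to its $t$-th request, a phase starts all climbs at thresholds at least $R\Gamma/d_t$. By Lemma D.1 it has at most $(2d_t/R)(\Lambda/\Gamma)$ "yes" answers. So a doubling occurs only when $\Gamma<\Lambda$, and initially $\Gamma=n\le\Lambda$. The last claim is the stopping rule. ∎

Each completed climb has exactly one "no", and an abandoned climb has none.

### D.1 Threshold SVF

Asked requests have $b_i\le\sqrt T\,w_i$, and the other $|\varepsilon|n$ requests have $b_i=T$. By (3), $\|N_b\|\le\sqrt T\Lambda+|\varepsilon|nT\le(\sqrt T+|\varepsilon|T)\Lambda$. Apply Proposition 3.2.

### D.2 Flat SVF

The engine never idles, so $\mathrm{TEL}\le n\sum_io_i\le n\cdot\mathrm{OPT}$. We may therefore assume $n\ge R=T^{1/3}$. Put $\gamma=\Lambda/n\ge1$.

Requests outside $U$ have $b_i\le\max\{2R\Lambda/n,2w_i\}$. By (3) and Proposition 3.2, their sublist has cost $D_0\le(2R+2)\Lambda^2$.

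A request placed before the block already had at least $|U|$ successors in that sublist, so the insertion at most doubles its count. A request in the block has at most $2|U|$ successors. Hence
$$D\le2D_0+2|U|\sum_{i\in U}v_i. \tag{6}$$

If $U$ is non-empty, all $Q$ questions were used, so $|U|$ equals $|\varepsilon|n$ plus the number of "yes" answers. Lemma D.2 gives $|U|\le fn$, where
$$f=|\varepsilon|+3(2+\log_2\gamma)/R.$$
The set $U$ is a suffix of the random order, and $f$ does not depend on that order. So each request lies in $U$ with probability at most $f$. By (4),
$$\mathbb E\Big[|U|\sum_{i\in U}v_i\Big]\le f^2nT\Lambda=\frac{f^2T}{\gamma}\Lambda^2\le(2\varepsilon^2T+90T^{1/3})\Lambda^2,$$
where we used $(2+\log_2\gamma)^2\le5\gamma$. Substituting into (6) proves the bound.

### D.3 Tapered SVF

The phase lengths sum to at most $n+J$. By Lemma D.2, the first pass asks at most $n+2(n+J)/R+J+1\le n+2n/R+2J$ questions.

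Let $y_i$ be the starting threshold of the completed climb of $i$. A phase with guess $\Gamma'$ has at most $R\Gamma'/z$ starting thresholds above $z$. Summing over phases gives $N_y(z)\le2R\Gamma/z$.

In the second pass, an $(\ell+1)$-th question about $i$ requires $y_i>2^\ell Y$. That pass therefore asks at most $4R\Gamma/Y=4n/R$ questions. The total is at most $n+6n/R+2J\le(1+\varepsilon)n$.

At the end, each request has $b_i<2w_i$ or $b_i\le\min\{y_i,Y\}$. Thus
$$N_b(z)\le N_{2w}(z)+\min\{n,2R\Gamma/z\}\,\mathbf 1[z<Y]. \tag{7}$$
The last term has squared norm $4R^2\Gamma^2(1+2\ln(R/2))$. Since $\Gamma\le2\Lambda$, Proposition 3.2 gives $D=O(R\sqrt{\log R})\,\Lambda^2$.

### D.4 Sampled SVF

For a power of two $y\ge1$, let $\kappa(y)$ be the average, over all requests, of the number of "yes" answers when climbing from $y$. Each request contributes a value in $[0,J]$ that is non-increasing in $y$. Lemma D.1 gives $\kappa(y)\le2\Lambda/(ny)$.

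For the mean $\bar X$ of $m$ i.i.d. variables in $[0,J]$ with expectation $\mu\le\mu'$, the Chernoff bounds state
$$\Pr[\bar X\le\mu/2]\le e^{-m\mu/(8J)},\qquad\Pr[\bar X\ge2\mu']\le e^{-m\mu'/(3J)}.$$
Take $m=\lceil24J^2/\varepsilon\rceil$. Apply the first bound at the largest power of two with $\kappa>\varepsilon/2$, if there is one. Apply the second, with $\mu'=\varepsilon/8$, at the least power of two that is at least $16\Lambda/(\varepsilon n)$. Each failure probability is at most $e^{-J}\le1/T$.

With probability at least $1-2/T$, the chosen $y$ therefore satisfies $\kappa(y)\le\varepsilon/2$ and $y\le32\Lambda/(\varepsilon n)$. The sample uses at most $m(J+1)\le50J^3/\varepsilon\le\varepsilon n/2$ questions, so in this event the budget suffices. Moreover $\|N_b\|\le ny+2\Lambda\le34\Lambda/\varepsilon$.

By (4), the failure event adds at most $2\Lambda^2$ to $\mathbb E[D]$. Hence $\mathbb E[D]\le36\Lambda^2/\varepsilon$. ∎

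## Appendix E: Proof of Theorem 3.6

### E.1 Upper Bounds

Let $\hat o_i\le T-s_i$ be the largest length whose size is at most $b_i$, taking $b_i=T$ for requests in $U$. Let $\hat w_i\le\min\{b_i,T\}$ be that size.

The blind scheduler follows the list and reserves $s_i+\hat o_i$ units for $i$ until it completes. It starts the head whenever the reservations fit in $M$. This is always feasible, and it never idles. Since $\hat o_i\ge o_i$,
$$4w_i^2\hat w_i^2\ge o_i\hat o_i(2s_i+o_i)(2s_i+\hat o_i)\ge o_i^2(s_i+\hat o_i)^2.$$
So the reserved volume of $i$ is at most $2w_i\hat w_i$. The proof of Proposition 3.1(b) now gives that bound with $D$ replaced by $D'=\sum_ir_iw_i\hat w_i$.

For $Y'\ge\Lambda/n$, split the following integral at $\Lambda/n$ and apply Cauchy–Schwarz to the upper part:
$$\sum_i\min\{w_i,Y'\}=\int_0^{Y'}N_w(z)\,dz\le\Lambda\Big(1+\sqrt{\ln(nY'/\Lambda)}\Big). \tag{8}$$
In particular, $\sum_iw_i\le\lambda\Lambda$ with $\lambda=1+\sqrt{\ln T}$.

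In a list sorted by $b$, equation (1) gives $r_ib_i\le\|N_b\|$. Hence $D'\le\lambda\Lambda\|N_b\|$, which replaces Proposition 3.2. Similarly, $\sum_iw_i\hat w_i\le\lambda T\Lambda$ replaces (4), and (6) holds with $v_i$ replaced by $w_iT$ in the block term. Every estimate in Appendix D thus holds for $D'$ with an extra factor $\lambda$. This proves (a).

For the upper bound in (b), use Tapered SVF. Requests with $b_i<2w_i$ contribute at most $2D=O(R\sqrt{\log R})\Lambda^2$ to $D'$. Every other request has $w_i\le Y\le2R^2\Lambda/n$. By (2) and (7), it also has $r_ib_i\le(2+4R)\Lambda$. By (8), these requests contribute $O(R\sqrt{\log R})\Lambda^2$ as well.

### E.2 Lower Bound

Use the setting of Appendix C and fix the scheduler's coins. For an integer $z$, let $S_z$ be the set of requests whose answers allow a length of at least $z$. Call the first $\min\{o_i,\lceil z/2\rceil\}$ steps of such a request *early*.

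*At most $2M/z$ requests of $S_z$ are in an early step at the same time.* To see this, change the lengths of all those requests to consistent values of at least $z$. The answers, and the completions before this step, do not change. The scheduler therefore starts the same requests at the same times. After $\lfloor z/2\rfloor$ more steps they are all still running, and each holds at least $z/2$ units of memory.

All predecessors of a request started at time $t_j$ finish by $t_j+T$. Counting their early steps and summing over $j$ gives
$$\mathrm{TEL}+nT\ge\frac z{2M}\sum_{i\in S_z}r_i\min\{o_i,z/2\}. \tag{9}$$

Let $x=2^m$ be the largest power of 4 with $x\le1/(8\varepsilon)$. We may assume $m\ge8$, and $\varepsilon\ge T^{-1/4}$ gives $x^4\le L$. Take $Z=\{2,4,\dots,2^{m/2},x\}$ and the prior
$$\Pr[o=2^j]=\frac{2^{-j}}{4\sqrt m}\quad(1\le j\le m/2),\qquad\Pr[o=x]=\frac1x,\qquad o=1\text{ otherwise}.$$
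The hypotheses of Lemma C.1 hold because $2^{m/2}\ge4\sqrt m$. For $1\le j\le m/2$ we have $\Pr[o\ge2^j]\le3\cdot2^{-j}/(4\sqrt m)$. Hence $\mathbb E\min\{v,v'\}\le2+9/16+2<5$ and $\mathbb E[\Lambda^2]\le6n^2$. By Proposition 3.1(c), $\mathbb E[\mathrm{OPT}]\le18n^2/M$.

Open requests lie in $S_L$ and have $\min\{o_i,L/2\}\ge1$. Blurred requests lie in $S_x$, and their posterior equals the prior, under which $\mathbb E\min\{o_i,x/2\}\ge\sqrt m/8$. Apply Lemma C.1, then (9) with $z=L$ or $z=x$, and argue as for (5):
$$\mathbb E[\mathrm{TEL}]+nT\ge\frac1{8M}\min\Big\{L\Big(\frac n{8x}\Big)^2,\ \frac{x\sqrt m}8\Big(\frac n4\Big)^2\Big\}=\Omega\Big(\frac{n^2x\sqrt m}M\Big).$$
Since $nT\le n^2/M$, averaging over the coins shows that the ratio is $\Omega(x\sqrt m)=\Omega(\varepsilon^{-1}\sqrt{\log(2/\varepsilon)})$. ∎
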